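# Least-Rotation Tumbling for Strapdown INS Alignment with Constant Sensor Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground alignment of a strapdown inertial navigation system (INS) with unknown constant sensor biases becomes observable after rotations about two axes, however small. We ask how much observability a given amount of rotation can buy. The setting is a known nonpolar location, isotropic white sensor noise, and a table whose rotation is known, whose first and last positions are free, and whose turns may be instantaneous. The observability degree is defined globally, as the worst-case fraction of attitude information that survives ignorance of the biases. We prove that every tumbling can be replaced by at most four still positions that carry exactly the same information and need no more rotation. We then find the least total angle for every prescribed degree. Three positions are optimal up to degree 8/9, and four beyond it. The biases cost nothing only if the INS turns through at least 540 deg, with equality exactly for four equal stays separated by half-turns about perpendicular axes $\mathbf a,\mathbf b,\mathbf a$. The same optimal values are approached with quick turns when the estimator knows only the first table position and the still intervals.

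## I. INTRODUCTION

A strapdown INS finds its initial attitude by sensing gravity and the Earth's rotation. At rest, the sensor biases cannot be separated from the attitude, and tumbling is the usual remedy. Wu et al. [1] analyzed this remedy without linearization. They showed that successive rotations about two axes make the state observable and that adjoining static segments add nothing to observability. They also noted that static segments nevertheless help in simulation, remarked that the "observability degree" has no firm analytical footing, and pointed to the design of optimal tumbling as an application.

Rotation is a limited resource. It takes table time, and it excites gyroscope scale factor and mounting errors. It is therefore natural to ask for the least rotation that achieves a given quality of alignment. Three lines of work come close to this question.

1) Global analyses [1, 2] decide whether the state is determined. They do not distinguish two turns of one degree from two full revolutions.

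2) Multiposition alignment has been optimized for the linearized model, by rank tests, covariances and singular values [3–5], within selected families of schedules. Rotation schemes that average out the biases, such as [6], are given by construction.

3) Paths with vanishing mean rotation are studied in quantum control [7, 8] and, in quaternion form, as spherical design curves [9]. Sharp bounds are known for closed curves averaged by arc length [10] and for the duration under a bounded control [11]. In those problems, waiting is either excluded or charged. In ours it costs no angle, and the mean is not required to vanish.

To our knowledge, the least angle has not been determined before, even for a vanishing mean.

Section II defines the observability degree and states the problem. Section III solves it. Section IV lists optimal schedules, and Section V concludes.

There are two main contributions. First, every tumbling that supplies its information with the least rotation consists of at most four still positions, with dwell times and turn angles symmetric in time (Theorem 2). This resembles the de la Garza phenomenon in experimental design [12], with the added requirement that the path through the design points must not grow longer. Second, we obtain the exact trade-off between angle and observability degree, with schedules that attain it (Theorems 3 and 4).

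## II. PROBLEM STATEMENT OF ALIGNMENT AND OBSERVABILITY DEGREE

We use the zero-velocity model of [1] at a known location away from the poles. The gravity vector $\mathbf g^n$ and the Earth rate $\boldsymbol\omega_{ie}^n$, of magnitude $\Omega$, are then linearly independent. Over $[0,T)$, write the attitude as $\mathbf C_b^n(t)=\mathbf C_0\mathbf R(t)$. Here $\mathbf C_0$ is the unknown attitude of the table base and $\mathbf R(t)$ is the rotation of the table. The noise-free outputs are

$$\boldsymbol\omega_{ib}^b=\boldsymbol\omega_{nb}^b+\mathbf R^T\mathbf C_0^T\boldsymbol\omega_{ie}^n+\mathbf b_g,\qquad \mathbf f^b=-\mathbf R^T\mathbf C_0^T\mathbf g^n+\mathbf b_a \tag{1}$$

where $(\boldsymbol\omega_{nb}^b\times)=\mathbf R^T\dot{\mathbf R}$ and the biases $\mathbf b_g,\mathbf b_a$ are unknown constants. Until Section III-C, $\mathbf R(t)$ is known, so $\boldsymbol\omega_{nb}^b$ can be subtracted.

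A *tumbling* is a right-continuous function $\mathbf R:[0,T)\to SO(3)$ of finite total variation, where the distance between two attitudes is their relative rotation angle. This variation is the *total angle* $\Theta$. For a smooth motion, $\Theta=\int|\boldsymbol\omega_{nb}^b|\,dt$. Jumps represent turns of negligible duration, and the first and last positions are free. A *$k$-position schedule* is a piecewise constant tumbling with exactly $k$ pieces. The *mean* of a tumbling is

$$\mathbf M=\frac1T\int_0^T\mathbf R(t)\,dt. \tag{2}$$

Let the outputs carry independent Gaussian white noises with intensities $\sigma_g^2\mathbf I$ and $\sigma_a^2\mathbf I$. The distance $D$ between two states is defined through the differences of their outputs by

$$D^2=\int_0^T\left(\sigma_g^{-2}|\Delta\boldsymbol\omega_{ib}^b|^2+\sigma_a^{-2}|\Delta\mathbf f^b|^2\right)dt. \tag{3}$$

This is twice the Kullback–Leibler divergence between the two noisy records.

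Fix the true state and a competing attitude $\tilde{\mathbf C}_0\ne\mathbf C_0$. Let $D_c$ be the distance when the competitor must use the true biases, as for a calibrated INS. Let $D_u$ be the least distance when it may use any biases. The *observability degree* is

$$\eta=\inf_{\tilde{\mathbf C}_0\neq\mathbf C_0}\frac{D_u^2}{D_c^2}\in[0,1]. \tag{4}$$

Thus, for rejecting any wrong attitude, near or far, a record of length $T$ with unknown biases is worth at least a record of length $\eta T$ with known biases.

The problem is the following: *What is the least total angle that achieves a given observability degree, and which tumblings attain it?*

## III. LEAST-ROTATION TUMBLING

Let $q(t)\in\mathbb R^4$ be a unit quaternion of $\mathbf R(t)$. The *moment matrix*

$$\mathbf P=\frac1T\int_0^T q\,q^T\,dt$$

is positive semidefinite, has unit trace, and does not depend on the signs of $q(t)$. It is familiar from attitude averaging [13]. We write $\|\cdot\|$ for the spectral norm.

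A *chain* in $\mathbb R^n$ is a finite sequence of unit vectors $q_1,\dots,q_k$ with weights $w_i>0$, in which consecutive vectors are not parallel. Signs are chosen so that $q_i\cdot q_{i+1}=\cos\theta_i$ with $0<\theta_i\le\pi/2$. Its *length* is $\sum\theta_i$, its *moment* is $\sum w_iq_iq_i^T$, and its *Gram matrix* is $G_{ij}=\sqrt{w_iw_j}\,q_i\cdot q_j$. The moment and the Gram matrix have the same nonzero eigenvalues. Any list of vectors $v_i$ defines a chain with moment $\sum v_iv_i^T$, by normalizing, dropping zeros and merging parallel neighbors.

Let $\ell(\mathbf P)$ be the infimum of the lengths of chains with moment $\mathbf P$. It depends only on the nonzero eigenvalues of $\mathbf P$.

Four lemmas are needed. Their proofs are in Appendix Sections A–D. Lemma 1 is standard, and Lemma 2 is the core of the paper.

**LEMMA 1** *The rotation angle between the attitudes with unit quaternions $p,q$ is $2\arccos|p\cdot q|$. The matrices $\mathbf M$ and $\mathbf P$ determine each other. If $\rho_1\ge\dots\ge\rho_4$ are the eigenvalues of $\mathbf P$, then*

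$$\|\mathbf M\|=\rho_1+\rho_2-\rho_3-\rho_4. \tag{5}$$

**LEMMA 2** *Let $\mathbf P$ be a positive semidefinite $n\times n$ matrix of rank $r\ge1$. A shortest chain with moment $\mathbf P$ exists. Every shortest chain has exactly $r$ vertices and satisfies $G_{ij}=G_{r+1-i,\,r+1-j}$.*

**LEMMA 3** *Let $\mathbf P$ have rank $r\geq2$ and $\ell(\mathbf P)\le\pi$. There are numbers $\lambda_1<\dots<\lambda_r$ and an enumeration $\rho_1,\dots,\rho_r$ of the nonzero eigenvalues of $\mathbf P$ such that $\sum\lambda_j\rho_j=0$ and the following holds. If $\tilde\rho_j\ge0$, $\tilde\rho_1>0$ and $\sum\lambda_j\tilde\rho_j\le0$, then $\ell(\operatorname{diag}\tilde\rho)\le\ell(\mathbf P)$.*

**LEMMA 4** *Let $1/3\le\mu<1$ and $\alpha=(1-\mu)/2$. Put*

$$\mathbf P_3=\operatorname{diag}(\mu,\alpha,\alpha,0),\qquad \mathbf P_4=\operatorname{diag}\left(1-\tfrac{3\alpha}2,\tfrac\alpha2,\tfrac\alpha2,\tfrac\alpha2\right).$$

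*Then $\ell(\mathbf P_3)=2\arccos\sqrt\mu+\arccos\mu\le\min\{\pi,\ell(\mathbf P_4)\}$.*

### A. Observability Degree

**THEOREM 1** *The distance (3) between any two states depends on the tumbling only through $\mathbf M$. For every true state, nonpolar latitude and pair of positive noise intensities,*

$$\eta=1-\|\mathbf M\|^2. \tag{6}$$

**PROOF OF THEOREM 1** Put $\mathbf v_g=(\tilde{\mathbf C}_0-\mathbf C_0)^T\boldsymbol\omega_{ie}^n$ and $\mathbf v_a=-(\tilde{\mathbf C}_0-\mathbf C_0)^T\mathbf g^n$. They are not both zero when $\tilde{\mathbf C}_0\ne\mathbf C_0$. From (1),

$$D^2=T\sum_{j\in\{g,a\}}\sigma_j^{-2}\left(|\mathbf v_j|^2+2\mathbf v_j^T\mathbf M\,\Delta\mathbf b_j+|\Delta\mathbf b_j|^2\right)$$

which proves the first claim. Setting the bias differences to zero, or minimizing over them, gives

$$D_c^2=T\sum_j\sigma_j^{-2}|\mathbf v_j|^2,\qquad D_u^2=T\sum_j\sigma_j^{-2}\left(|\mathbf v_j|^2-|\mathbf M^T\mathbf v_j|^2\right). \tag{7}$$

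Hence $\eta\ge1-\|\mathbf M\|^2$.

Let $\mathbf e$ be a unit vector normal to $\mathbf C_0^T\mathbf g^n$ and $\mathbf C_0^T\boldsymbol\omega_{ie}^n$. For any unit $\mathbf n\ne\pm\mathbf e$, the matrix

$$\tilde{\mathbf C}_0=\mathbf C_0(\mathbf I-2\mathbf e\mathbf e^T)(\mathbf I-2\mathbf n\mathbf n^T) \tag{8}$$

is an attitude different from $\mathbf C_0$. For it, both $\mathbf v_g$ and $\mathbf v_a$ are multiples of $\mathbf n$, so $D_u^2/D_c^2=1-|\mathbf M^T\mathbf n|^2$. The infimum over $\mathbf n$ gives (6). ∎

**REMARK 1** The competitor (8) is the second solution found in [1, Theorem 3] for rotation about the single axis $\mathbf n$. These solutions therefore determine the worst case under every tumbling. Also, $\eta=0$ exactly when $\mathbf R^T\mathbf n$ is constant for some unit $\mathbf n$, that is, for single-axis motion. This includes the east-west rotation, which is observable but converged very slowly in one simulation of [1].

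### B. Optimal Tumbling

**THEOREM 2** *Consider a tumbling whose moment matrix $\mathbf P$ has rank $r$, so that $r\le4$. Among the tumblings with the same mean, and hence the same distances between all pairs of states, the least total angle is $2\ell(\mathbf P)$ and is attained. Every tumbling that attains it is an $r$-position schedule whose dwell times and turn angles read the same forward and backward.*

**PROOF OF THEOREM 2** By Lemma 1, a chain with moment $\mathbf P$ gives a schedule with dwell times $w_iT$, turn angles $2\theta_i$ and mean $\mathbf M$. By Lemma 2, the value $2\ell(\mathbf P)$ is attained.

Conversely, take any tumbling with moment $\mathbf P$. In finite dimensions, the average of a bounded function is a finite convex combination of its values. So $\mathbf P=\sum w_iq(t_i)q(t_i)^T$ for some $t_1<t_2<\cdots$. The resulting chain has length at most $\Theta/2$, and thus $\Theta\ge2\ell(\mathbf P)$.

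Suppose the tumbling is not a schedule with at most $r$ pieces. Then there are $r+1$ increasing times at which consecutive attitudes differ. By right continuity, they begin $r+1$ short disjoint intervals such that consecutive intervals have no attitude in common. Represent the average over each interval, and over the remaining time, separately as above. The chain obtained has at least $r+1$ vertices, so by Lemma 2 it is not shortest. Hence $\Theta>2\ell(\mathbf P)$.

An optimal tumbling is therefore a schedule whose chain is shortest, and Lemma 2 gives the remaining claims. ∎

**REMARK 2** Theorem 2 applies to every design criterion built from the distances (3), including every function of the Fisher information for attitude and biases. It complements [1, Theorem 4]. Static segments do not change whether the state is observable, yet a least-rotation tumbling spends all of its time in them.

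**THEOREM 3** *Let $0\le\mu\le1$. The least total angle of a tumbling with $\eta\ge1-\mu^2$ is*

$$\Theta^*(\mu)=4\arccos\sqrt\mu+2\arccos\mu\qquad\text{for }\ \mu\ge\tfrac13 \tag{9}$$

*and*

$$\Theta^*(\mu)=\min_{0\le x\le\mu}\left[4\arccos\sqrt{\frac{\mu^2-x^2}{1-x^2}}+2\arccos\frac{\mu+x}{1-x}\right]\qquad\text{for }\ \mu<\tfrac13. \tag{10}$$

*It is attained with three positions if $1/3\le\mu<1$ and with four positions if $\mu<1/3$.*

**PROOF OF THEOREM 3** The case $\mu=1$ is trivial. Otherwise, by (5) and (6), the requirement is

$$\rho_3+\rho_4\ge\alpha=\frac{1-\mu}2>0. \tag{11}$$

By Theorem 2, we must minimize $2\ell(\mathbf P)$ subject to (11). The rank $r$ is 3 or 4.

*1) The case $\mu\ge1/3$.* The matrix $\mathbf P_3$ satisfies (11), and by Lemma 4 it attains (9). We show that $\ell(\mathbf P)\ge\ell(\mathbf P_3)$ for every $\mathbf P$ satisfying (11). We may assume $\ell(\mathbf P)\le\pi$.

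Take the $\lambda_j$ of Lemma 3. With the $\rho_j$ in decreasing order, the rearrangement inequality gives $\sum\lambda_j\rho_j\le0$. Put

$$c=\max\{\alpha/2,\ \alpha-\rho_4\}\in[\alpha/2,\alpha],\qquad \tilde\rho(c)=(1-\alpha-c,\ c,\ c,\ \alpha-c).$$

By (11), $c\le\rho_3\le\rho_2$, and also $\alpha-c\le\rho_4$. So $\tilde\rho(c)$ arises from $\rho$ by moving mass to the first entry, which has the smallest $\lambda_j$. Hence $\sum\lambda_j\tilde\rho_j(c)\le0$.

If $r=3$, then $c=\alpha$ and only three entries occur. If $r=4$, the sum is affine in $c$, so it is also nonpositive at $c=\alpha$ or at $c=\alpha/2$. These two values give $\mathbf P_3$ and $\mathbf P_4$. In either case, Lemmas 3 and 4 yield $\ell(\mathbf P)\ge\ell(\mathbf P_3)$.

*2) The case $\mu<1/3$.* Now $\alpha>1/3$, so $r=4$. Take a shortest chain. By Lemma 2, $w_1+w_2=1/2$ and $\theta_3=\theta_1$. On the vectors that are even and odd under reversal, its Gram matrix splits into the blocks

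$$\mathbf G_\pm=\begin{bmatrix}w_1\pm G_{14}&G_{12}\pm G_{13}\\ G_{12}\pm G_{13}&w_2\pm G_{23}\end{bmatrix}.$$

Together these have the eigenvalues of $\mathbf P$. By (5), the sum of any two eigenvalues exceeds the sum of the other two by at most $\mu$.

Put $\delta=w_1-w_2$, $\varepsilon=G_{23}-G_{14}$ and $x=2\max\{|\delta|,|\varepsilon|\}$. The gap between the eigenvalues of $\mathbf G_\pm$ is the norm of the vector $(\delta\mp\varepsilon,\ 2G_{12}\pm2G_{13})$, and the two gaps sum to at most $\mu$. Apply the triangle inequality to these two vectors, and again after negating the first entry of one of them. This gives

$$x^2+16G_{12}^2\le\mu^2.$$

In particular, $x\le\mu$. Moreover, $2(G_{14}+G_{23})=\operatorname{tr}\mathbf G_+-\operatorname{tr}\mathbf G_-\le\mu$, so $4G_{23}\le\mu+x$. Since $16w_1w_2=1-4\delta^2\ge1-x^2$ and $4w_2=1-2\delta\ge1-x$, we obtain

$$\cos^2\theta_1=\frac{G_{12}^2}{w_1w_2}\le\frac{\mu^2-x^2}{1-x^2},\qquad \cos\theta_2=\frac{G_{23}}{w_2}\le\frac{\mu+x}{1-x}. \tag{12}$$

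Thus $4\theta_1+2\theta_2$ is at least the right side of (10).

Conversely, for $0\le x\le\mu$ let

$$\mathbf G=\frac{1+\mu}4\,\mathbf I-\mathbf v\mathbf v^T,\qquad \mathbf v=\tfrac12\left(\sqrt{\mu-x},\,-\sqrt{\mu+x},\,\sqrt{\mu+x},\,-\sqrt{\mu-x}\right)^T. \tag{13}$$

Its eigenvalues are $(1+\mu)/4$, three times, and $(1-3\mu)/4>0$. It is therefore the Gram matrix of a four-vertex chain of total weight one, and this chain has equality in (11) and (12). ∎

**THEOREM 4** *If $\eta=1$, then $\Theta\ge3\pi$. The tumblings with $\eta=1$ and $\Theta=3\pi$ are exactly the four-position schedules with equal dwell times whose turns are half-turns about body axes $\mathbf a,\mathbf b,\mathbf a$, with $\mathbf a\perp\mathbf b$.*

**PROOF OF THEOREM 4** By (5) and (6), $\eta=1$ means $\mathbf P=\mathbf I/4$. A four-vertex chain has this moment exactly when its Gram matrix is $\mathbf I/4$, that is, when the weights are equal and the quaternions are orthonormal. Its length is then $3\pi/2$. Up to signs, four orthonormal quaternions have the form $q_1,\ q_1\mathbf a,\ q_1\mathbf a\mathbf b,\ q_1\mathbf a\mathbf b\mathbf a$, with $\mathbf a,\mathbf b$ perpendicular pure unit quaternions. Every list of this form is orthonormal. Theorem 2 completes the proof. ∎

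**REMARK 3** That these four attitudes have zero mean is well known. It is the Pauli group average used in dynamical decoupling [7]. The new assertion is that no other motion reaches zero mean with as little rotation. The same proof shows that a path in real projective $(n-1)$-space whose time average of $qq^T$ is $\mathbf I/n$ has length at least $(n-1)\pi/2$.

### C. Unknown Table Rotation

If $\mathbf R(t)$ is unknown for $t>0$, a competitor may also use a different motion. The infimum in (4) is then taken over a larger set, with the same denominator. The degree can only fall, so the lower bounds on $\Theta$ in Theorems 3 and 4 remain valid. The next theorem shows that the optimal degrees are still approached if the still intervals are known, because the gyroscopes measure quick turns accurately.

**THEOREM 5** *Fix a schedule of degree $\eta$. For $0<\tau\le T/2$, multiply its dwell times by $1-\tau/T$ and perform its turns smoothly in total time $\tau$. Admit as competitors all constant biases and all absolutely continuous attitude histories $\tilde{\mathbf C}(t)$ that are constant on each still interval, and set $\tilde{\mathbf C}_0=\tilde{\mathbf C}(0)\mathbf R(0)^T$. The resulting degree satisfies $\eta_\tau=\eta+O(\sqrt\tau)$ as $\tau\to0$. The implied constant depends only on the schedule, $T$, the location and the noise intensities.*

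**PROOF OF THEOREM 5** The modified motion has mean $\mathbf M+O(\tau)$. Competitors that use the true table rotation give $\eta_\tau\le\eta+O(\tau)$ by Theorem 1.

For the reverse bound, it suffices to consider competitors with $D\le D_c$. Let $\mathbf C$ be the true attitude and $\mathbf Q=\tilde{\mathbf C}\mathbf C^T$. A rotation is controlled by its action on $\mathbf g^n$, $\boldsymbol\omega_{ie}^n$ and their cross product, so (7) gives $\|\mathbf Q(0)-\mathbf I\|=O(D_c)$. The gyroscope output difference is

$$\Delta\boldsymbol\omega_{ib}^b=\tilde{\boldsymbol\omega}_{nb}^b-\boldsymbol\omega_{nb}^b+(\tilde{\mathbf C}-\mathbf C)^T\boldsymbol\omega_{ie}^n+\Delta\mathbf b_g.$$

On the first still interval it is constant and of size $O(D)$, so $|\Delta\mathbf b_g|=O(D_c)$.

We have $\|\dot{\mathbf Q}\|=|\tilde{\boldsymbol\omega}_{nb}^b-\boldsymbol\omega_{nb}^b|$. This vanishes on the still intervals, and during the turns

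$$\|\dot{\mathbf Q}\|\le|\Delta\boldsymbol\omega_{ib}^b|+O(D_c)+\Omega\|\mathbf Q-\mathbf Q(0)\|.$$

The integral of the first term over the turns is at most $\sigma_g\sqrt\tau D$. Gronwall's inequality gives $\|\mathbf Q(t)-\mathbf Q(0)\|=O(\sqrt\tau D_c)$ for all $t$.

On the still intervals, the competitor's outputs are therefore within $O(\sqrt\tau D_c)$ of those of the history $\mathbf Q(0)\mathbf C(t)$ with the competitor's biases. That history uses the true table rotation. The still intervals have total length $T-\tau$ and mean $\mathbf M$, so (7), applied to them alone, gives

$$D\ge\left(\sqrt{(1-\tau/T)\,\eta}-O(\sqrt\tau)\right)D_c.$$

Hence $\eta_\tau\ge\eta-O(\sqrt\tau)$. ∎

## IV. DESIGN EXAMPLES

The proofs are constructive. Put $\mu=\sqrt{1-\eta}$. For $0<\eta\le8/9$, Appendix Section D gives two equal turns, and the fraction of time spent at the middle position is

$$w=\sqrt{\mu(1+\mu)}-\mu. \tag{14}$$

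The two rotation vectors, in the body frame, form an angle with cosine $1-2\sqrt{\mu/(1+\mu)}$. For $\eta>8/9$, the vectors $\sqrt{w_i}\,q_i$ can be taken as the columns of $\mathbf G^{1/2}$, with $\mathbf G$ from (13) at the minimizing $x$. Multiplying $\mathbf R$ on the left by a constant rotation changes neither $\eta$ nor $\Theta$, so these schedules can start from any position. Table I evaluates the formulas.

**TABLE I.** Least-Rotation Schedules (Rounded)

| $\eta$ | Total angle (deg) | Turns (deg) | Dwell fractions |
|---|---|---|---|
| 0.1 | 89.2 | 44.6, 44.6 | 0.295, 0.411, 0.295 |
| 0.5 | 221.1 | 110.5, 110.5 | 0.304, 0.392, 0.304 |
| 3/4 | 300 | 150, 150 | 0.317, 0.366, 0.317 |
| 8/9 | 360 | 180, 180 | 1/3 each |
| 0.99 | 501.9 | 170.2, 161.4, 170.2 | 0.263, 0.237, 0.237, 0.263 |
| 1 | 540 | 180, 180, 180 | 1/4 each |

At the two ends of the range, (9) and (10) give $\Theta^*\sim2(1+\sqrt2)\sqrt\eta$ as $\eta\to0$, and $3\pi-\Theta^*\sim2(1+\sqrt5)\sqrt{1-\eta}$ as $\eta\to1$.

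For comparison, take the three-axis demonstration in [1, Section IV-C]. It makes five revolutions about each of three perpendicular axes, each axis taking a quarter of the time, and it rests at the initial attitude for the remaining quarter. Its mean is $\mathbf R(0)/2$. In the present model it therefore has $D_u^2=\frac34D_c^2$ for every competing attitude, and it uses 5400 deg. The third row of Table I does at least as well against every competing attitude with 300 deg.

## V. CONCLUSIONS AND FUTURE WORKS

For ground alignment with constant biases, isotropic white noise and known table rotation, the global observability degree equals $1-\|\mathbf M\|^2$. When turns may be instantaneous, every least-rotation tumbling is a symmetric schedule of at most four still positions. The exact price of each degree is given by (9) and (10), and three half-turns remove the cost of the biases altogether. With quick turns and known still intervals, the same values are approached without measuring the table's turns.

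The analysis does not cover drifting biases, scale factor errors or a lever arm. It also leaves open the periodic problem, in which the table must return to its first position. Closing the schedule of Theorem 4 takes 720 deg, and we do not know whether a closed tumbling can reach $\eta=1$ with less.

## APPENDIX

### A. Proof of Lemma 1

The attitude matrix $\mathbf R(q)$ is a linear function of $qq^T$, so $\mathbf P$ determines $\mathbf M$. The identity $\operatorname{tr}(\mathbf R(p)^T\mathbf R(q))=4(p\cdot q)^2-1$ gives the angle formula. Averaging it gives $4p^T\mathbf Pp=1+\operatorname{tr}(\mathbf R(p)^T\mathbf M)$ for every unit $p$, so $\mathbf M$ determines $\mathbf P$.

Every element of $SO(4)$ has the form $q\mapsto p_1qp_2$ with unit quaternions $p_1,p_2$. Such a map multiplies $\mathbf M$ by rotations on both sides and preserves $\|\mathbf M\|$. We may thus assume $\mathbf P=\operatorname{diag}(\rho_1,\dots,\rho_4)$. Then

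$$\mathbf M=\operatorname{diag}(\rho_1+\rho_2-\rho_3-\rho_4,\ \ \rho_1-\rho_2+\rho_3-\rho_4,\ \ \rho_1-\rho_2-\rho_3+\rho_4)$$

and the first entry is the largest in absolute value. ∎

### B. Proof of Lemma 2

All vertices lie in the range of $\mathbf P$, so we work in $\mathbb R^r$ with $\mathbf P$ invertible. The case $r=1$ is trivial. Let $r\ge2$.

*1) Existence.* For $N\ge r$, the lists $(v_1,\dots,v_N)$ with $\sum v_iv_i^T=\mathbf P$ form a nonempty compact set. The length of the associated chain is lower semicontinuous, because deleting a vertex cannot increase it. So there is a shortest chain among those with at most $N$ vertices.

Take any such chain, with $k\ge r$ vertices. We show that $k=r$ and that the chain is symmetric. The minimum is then independent of $N$, and the lemma follows.

*2) First variation.* Join the vertices by great-circle arcs, called edges. This gives a unit-speed path $q(s)$ with $q(s_i)=q_i$ and $q''+q=0$ on each edge. Set $q'=0$ before the first vertex and after the last.

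Hold the weights fixed. The point $x_i=q_i$ is a local minimizer of the smooth function $F=\sum\angle(x_i,x_{i+1})$ of $x_1,\dots,x_k\in\mathbb R^r$, subject to $\sum w_ix_ix_i^T=\mathbf P$. The constraint is regular, since the variations $\delta x_i=\mathbf Xq_i$ produce $\mathbf X\mathbf P+\mathbf P\mathbf X^T$, which can be any symmetric matrix. Hence there is a symmetric matrix $\mathbf A$ for which

$$\mathcal L=F-\tfrac12\sum w_ix_i^T\mathbf Ax_i$$

is stationary and has nonnegative second variation in all directions tangent to the constraint. Stationarity gives

$$q'(s_i^-)-q'(s_i^+)=w_i\mathbf Aq_i,\qquad\text{and hence}\qquad q_i^T\mathbf Aq_i=0. \tag{15}$$

Extend any $y\in\mathbb R^k$ to a function with $y(s_i)=y_i$ and $y''+y=0$ on each edge, and set $y'=0$ outside the path. Define $(\mathbf Ky)_i=y'(s_i^-)-y'(s_i^+)$. The matrix $\mathbf K$ is symmetric and tridiagonal, with $K_{i,i+1}=-1/\sin\theta_i$ and $K_{ii}=\cot\theta_{i-1}+\cot\theta_i$, missing terms omitted. Writing $[\,\cdot\,]$ for the increment along an edge,

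$$y^T\mathbf Ky=\sum_{\rm edges}[yy']=\int(y'^2-y^2)\,ds. \tag{16}$$

Let $\mathbf W=\operatorname{diag}(w_i)$ and consider the eigenvalue problem

$$\mathbf Ky=z\mathbf Wy. \tag{17}$$

Because the off-diagonal entries $K_{i,i+1}$ are negative, the three-term recurrence and the Perron–Frobenius theorem give the following standard facts. All eigenvalues are simple. The eigenvector of the smallest has no zero entry. The eigenvector of the largest, $z_*$, strictly alternates in sign. Finally, $z_*$ strictly exceeds all eigenvalues of every proper principal subproblem.

By (15), if $\mathbf A\xi=\lambda\xi$ with $\xi\neq0$, then $(\xi\cdot q_i)_i$ is an eigenvector of (17) with eigenvalue $\lambda$.

*3) The number $z_*$ is an eigenvalue of $\mathbf A$.* Equation (15) describes reflections of a spherical billiard in a quadric. The identity below is a Lax-type relation, in the spirit of those known for such billiards [14].

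The recurrence in (17) propagates $(y,y')^T$ across vertex $i$ and along edge $i$ by

$$\mathbf E_i=\begin{bmatrix}1&0\\-zw_i&1\end{bmatrix},\qquad \mathbf O_i=\begin{bmatrix}\cos\theta_i&\sin\theta_i\\-\sin\theta_i&\cos\theta_i\end{bmatrix}.$$

Let $\boldsymbol\Psi(z)=(\psi_{ij})=\mathbf E_k\mathbf O_{k-1}\cdots\mathbf O_1\mathbf E_1$, which has determinant one. For $z$ not an eigenvalue of $\mathbf A$, put $\mathbf B=\mathbf A(z\mathbf I-\mathbf A)^{-1}$ and

$$\mathbf S=\begin{bmatrix}q^T\mathbf Bq&q^T\mathbf Bq'\\ q'^T\mathbf Bq&q'^T\mathbf Bq'+|q'|^2-1\end{bmatrix}.$$

Along edge $i$ we have $|q'|=1$, and $\mathbf S$ changes to $\mathbf O_i\mathbf S\mathbf O_i^T$. At vertex $i$, write $q'_\pm=q'(s_i^\pm)$ and $u=q'_--zw_iq_i$. Then $q'_+=u+w_i(z\mathbf I-\mathbf A)q_i$, and (15) gives

$$q_i^T\mathbf Bq'_+=q_i^T\mathbf Bu,$$

$$q_+'^T\mathbf Bq'_+=u^T\mathbf Bu+2w_i\,q'_-\cdot\mathbf Aq_i-w_i^2|\mathbf Aq_i|^2=u^T\mathbf Bu+|q'_-|^2-|q'_+|^2.$$

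So $\mathbf S$ changes to $\mathbf E_i\mathbf S\mathbf E_i^T$ at every vertex, including the two ends. With $\beta_i=q_i^T\mathbf Bq_i$, it follows that

$$\boldsymbol\Psi\operatorname{diag}(\beta_1,-1)=\operatorname{diag}(\beta_k,-1)\,\boldsymbol\Psi^{-T}.$$

The second row of this equation reads

$$\psi_{12}=\beta_1\psi_{21},\qquad \psi_{11}=\psi_{22}. \tag{18}$$

Since $z_*$ is an eigenvalue of (17), $\psi_{21}(z_*)=0$. If it were not an eigenvalue of $\mathbf A$, then (18) would give $\psi_{12}(z_*)=0$. The solution starting from $(y,y')=(0,1)$ would then have $y_1=y_k=0$ and $y_2=\sin\theta_1\ne0$. This is impossible for $k=2$. For $k>2$ it makes $z_*$ an eigenvalue of the subproblem on the indices $2,\dots,k-1$, which is also impossible.

There is therefore a unit vector $\xi$ with $\mathbf A\xi=z_*\xi$. The function $p(s)=\xi\cdot q(s)$ has values $p_i$ at the vertices that strictly alternate in sign.

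*4) Second variation.* Suppose $k>r$. Choose $y\ne0$ with $\sum w_iy_iq_i=0$. The direction $\delta x_i=y_i\xi$ is tangent to the constraint. Let $H$ be the second derivative of $\mathcal L$ along $x_i=q_i+ty_i\xi$ at $t=0$. We show that $H<0$.

On one edge, the component of $\xi$ in the plane of the edge is $pq+p'q'$. Its squared norm $\kappa^2=p^2+p'^2$ is constant there, and $0<\kappa\le1$. The angle is even in the normal component of the perturbation, so the two components contribute separately to second order.

The planar component changes the polar angle of an endpoint by

$$\arctan\frac{typ'}{1+typ}=typ'-t^2y^2pp'+O(t^3).$$

It thus contributes $-2[y^2pp']$ to the second derivative. The normal component changes $\cos\theta_i$ by

$$t^2(1-\kappa^2)\left(y_iy_{i+1}-\tfrac12(y_i^2+y_{i+1}^2)\cos\theta_i\right)+O(t^4)$$

and thus contributes $(1-\kappa^2)[yy']$. Using (16),

$$-H=y^T(z_*\mathbf W-\mathbf K)y+\sum_{\rm edges}\left[\kappa^2yy'+2y^2pp'\right].$$

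The matrix $z_*\mathbf W-\mathbf K$ annihilates $(p_i)$, and $p_ip_{i+1}<0$. Expanding the squares verifies that

$$y^T(z_*\mathbf W-\mathbf K)y=\sum_{i=1}^{k-1}\frac{|p_ip_{i+1}|}{\sin\theta_i}\left(\frac{y_{i+1}}{p_{i+1}}-\frac{y_i}{p_i}\right)^2. \tag{19}$$

On edge $i$, measure $s$ from the zero of $p$. The edge becomes $[-a,b]$ with $a,b>0$ and $a+b\le\pi/2$. On it, $p=\pm\kappa\sin s$ and $y=U\sin s+V\cos s$ for some $U,V$. The $i$th term of (19) equals $V^2(\cot a+\cot b)\geq0$. As $\kappa\le1$, the edge contributes to $-H$ at least $\kappa^2$ times

$$\begin{aligned}J&=V^2(\cot a+\cot b)+\left[yy'+y^2\sin2s\right]_{-a}^{b}\\&=\big(h_1(a)+h_1(b)\big)U^2+2\big(h_2(b)-h_2(a)\big)UV+\big(h_3(a)+h_3(b)\big)V^2\end{aligned}$$

where

$$h_1(s)=\sin s\cos s\,(1+2\sin^2s),\qquad h_2(s)=\sin^2s\cos2s,\qquad h_3(s)=\frac{\cos^3s}{\sin s}(1+2\sin^2s).$$

Since $\cos a\ge\sin b$ and $\cos b\ge\sin a$, we have $h_1(a)h_3(b)>\sin^4a$ and $h_1(b)h_3(a)>\sin^4b$. By the Cauchy–Schwarz inequality,

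$$\big(h_1(a)+h_1(b)\big)\big(h_3(b)+h_3(a)\big)>(\sin^2a+\sin^2b)^2\ge\big(h_2(b)-h_2(a)\big)^2.$$

So $J$ is positive definite in $(U,V)$ on every edge. As $y\ne0$, we get $H<0$, a contradiction. Hence $k=r$.

*5) Symmetry.* Exchanging the two diagonal entries of a $2\times2$ matrix reverses the order of products, and it fixes each $\mathbf E_i$ and $\mathbf O_i$. By (18), the polynomials $\psi_{11}$ and $\psi_{22}$ coincide. The reversed chain therefore has the same $\boldsymbol\Psi(z)$.

On the other hand, $\boldsymbol\Psi(z)$ determines the weights and angles. For the solution starting from $(1,0)$, the value $y_i$ is a polynomial in $z$ of degree exactly $i-1$, and

$$\frac{\psi_{21}}{\psi_{11}}=-zw_k+\cot\theta_{k-1}-\frac{y_{k-1}}{y_k\sin\theta_{k-1}}=-zw_k+\cot\theta_{k-1}+O(1/z).$$

This determines $w_k$ and $\theta_{k-1}$. Remove the corresponding two factors and repeat. It follows that $w_i=w_{k+1-i}$ and $\theta_i=\theta_{k-i}$.

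Thus (17) is invariant under reversal, and each of its eigenvectors is even or odd. For an orthonormal eigenbasis $\xi_j$ of $\mathbf A$, the vectors $p^{(j)}=(\xi_j\cdot q_i)_i$ are such eigenvectors. Hence $q_i\cdot q_l=\sum_jp_i^{(j)}p_l^{(j)}$ is invariant under reversal as well. ∎

### C. Proof of Lemma 3

Take a shortest chain, of length $\ell=\ell(\mathbf P)$, parametrized over $[0,\ell]$, and keep the notation of Section B. The $p^{(j)}$ are $r$ independent eigenvectors of (17), which has size $r$. Their eigenvalues are thus all the eigenvalues of (17), and we label them $\lambda_1<\dots<\lambda_r$.

The $p^{(j)}$ are $\mathbf W$-orthogonal, so $\mathbf P$ is diagonal in the basis $\xi_j$, with entries $\rho_j=p^{(j)T}\mathbf Wp^{(j)}$. By (15), $\sum\lambda_j\rho_j=\operatorname{tr}(\mathbf A\mathbf P)=0$.

Define $x_i\in\mathbb R^r$ to have coordinates $\sqrt{\tilde\rho_j/\rho_j}\;p_i^{(j)}$. Then

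$$\sum_i w_ix_ix_i^T=\operatorname{diag}\tilde\rho,\qquad \sum_{i,l}K_{il}\,x_i\cdot x_l=\sum_j\lambda_j\tilde\rho_j\le0.$$

No $x_i$ vanishes, because $\tilde\rho_1>0$ and $p^{(1)}$ has no zero entry. Also $|x_1|=|x_r|$, because each $p^{(j)}$ is even or odd. It suffices to show that $\sum\angle(x_i,x_{i+1})\le\ell$.

Suppose the sum is larger. Scale these angles down so that their sum is $\ell$. Place vectors $X_i$ in the plane with $|X_i|=|x_i|$, with $X_1$ on the positive first axis, and with polar angles increasing by the reduced angles. Since $K_{i,i+1}<0$, we have $\sum K_{il}X_i\cdot X_l<0$. Extend the $X_i$ along the edges by $X''+X=0$. By (16),

$$\mathcal E(X):=\int_0^\ell(|X'|^2-|X|^2)\,ds<0.$$

The arc $Y(s)=|x_1|(\cos s,\sin s)$ has the same endpoints as $X$, solves $Y''+Y=0$, and has $\mathcal E(Y)=0$. Integration by parts gives $\mathcal E(X)=\mathcal E(X-Y)$. This is nonnegative by Wirtinger's inequality, because $X-Y$ vanishes at both ends and $\ell\le\pi$. We have a contradiction. ∎

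### D. Proof of Lemma 4

By Lemma 2, a shortest chain for $\mathbf P_3$ has three vertices, weights $\frac{1-w}2,w,\frac{1-w}2$, and two equal angles $\theta$. Its Gram matrix has eigenvalues $\mu,\alpha,\alpha$, so it equals $\alpha\mathbf I+\mathbf u\mathbf u^T$ with $u_2^2=w-\alpha$ and $u_1^2=u_3^2=(\mu-w)/2$. Conversely, every $w\in[\alpha,\mu]$ gives a chain with these eigenvalues. We have

$$\cos^2\theta=\frac{(\mu-w)(w-\alpha)}{w(1-w)},\qquad \sin^2\theta=\frac{\mu\alpha}{w}+\frac{(1-\mu)(1-\alpha)}{1-w}.$$

By the Cauchy–Schwarz inequality,

$$\sin\theta\ge\sqrt{\mu\alpha}+\sqrt{(1-\mu)(1-\alpha)}=\sin\left(\arccos\sqrt\mu+\arcsin\sqrt\alpha\right).$$

The angle on the right is at most $\pi/2$, since $\alpha\le\mu$. Equality holds when $w/(1-w)$ is the geometric mean of $\alpha/(1-\alpha)$ and $\mu/(1-\mu)$. This $w$ lies in $[\alpha,\mu]$ and equals (14). Since $2\arcsin\sqrt\alpha=\arccos\mu$, the formula for $\ell(\mathbf P_3)$ and the bound $\ell(\mathbf P_3)\le\pi$ follow.

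For this chain, $q_1\cdot q_3=(\mu-w)/(1-w)$. By the spherical law of cosines, the angle between the incoming and outgoing directions at $q_2$ has cosine $(w-\mu)/(w+\mu)$. This is the value quoted in Section IV.

A shortest chain for $\mathbf P_4$ has four vertices, with $w_1+w_2=1/2$, $w_3=w_2$ and $\theta_3=\theta_1$. Its Gram matrix has the form $\frac\alpha2\mathbf I+\mathbf u\mathbf u^T$. Hence $\cos\theta_i=t_it_{i+1}$, where $t_i=\sqrt{1-\alpha/(2w_i)}$, and

$$\cos\theta_1\le\frac{t_1^2+t_2^2}2=1-\frac\alpha4\left(\frac1{w_1}+\frac1{w_2}\right)\le\mu,\qquad \cos\theta_2=t_2^2\le1-\alpha.$$

Put $\varphi=\arccos\sqrt\mu$, so that $0<\varphi\le\arccos(1/\sqrt3)<1$. Using $\arccos(1-v)\ge\sqrt{2v}$, we get

$$\ell(\mathbf P_4)-\ell(\mathbf P_3)\ge\arccos\mu+\arccos(1-\alpha)-2\varphi\ge(1+\sqrt2)\sin\varphi-2\varphi.$$

This is positive, because $\sin\varphi\ge\varphi\sin1$ and $(1+\sqrt2)\sin1>2$. ∎

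## REFERENCES

[1] Wu, Y., Zhang, H., Wu, M., Hu, X., and Hu, D. Observability of strapdown INS alignment: A global perspective. *IEEE Transactions on Aerospace and Electronic Systems*, **48**, 1 (2012). arXiv:1112.5282.

[2] Gao, W., Zhang, Y., and Wang, J. Research on initial alignment and self-calibration of rotary strapdown inertial navigation systems. *Sensors*, **15**, 2 (2015), 3154–3171.

[3] Lee, J. G., Park, C. G., and Park, H. W. Multiposition alignment of strapdown inertial navigation system. *IEEE Transactions on Aerospace and Electronic Systems*, **29**, 4 (1993), 1323–1328.

[4] Chung, D., Lee, J. G., Park, C. G., and Park, H. W. Strapdown INS error model for multiposition alignment. *IEEE Transactions on Aerospace and Electronic Systems*, **32**, 4 (1996), 1362–1366.

[5] Yu, J. C., Chen, J. B., Xu, X. Q., and Han, J. H. Multiposition observability analysis of strapdown inertial navigation system. *Transactions of Beijing Institute of Technology*, **24**, 2 (2004), 150–153.

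[6] Yuan, B., Liao, D., and Han, S. Error compensation of an optical gyro INS by multi-axis rotation. *Measurement Science and Technology*, **23**, 2 (2012), 025102.

[7] Viola, L., Knill, E., and Lloyd, S. Dynamical decoupling of open quantum systems. *Physical Review Letters*, **82** (1999), 2417–2421.

[8] Yang, X., Leng, J., and Li, J. Continuous unitary designs for universally robust quantum control. arXiv:2601.01988, 2026.

[9] Ehler, M., and Gröchenig, K. t-design curves and mobile sampling on the sphere. arXiv:2306.13152, 2023.

[10] King, E. J., and Mixon, D. G. Short spherical t-design curves. arXiv:2607.15386, 2026.

[11] Balada Gaggioli, L. Time-optimal robust quantum control for partially known errors. arXiv:2610.21596, 2026.

[12] de la Garza, A. Spacing of information in polynomial regression. *Annals of Mathematical Statistics*, **25** (1954), 123–130.

[13] Markley, F. L., Cheng, Y., Crassidis, J. L., and Oshman, Y. Averaging quaternions. *Journal of Guidance, Control, and Dynamics*, **30**, 4 (2007), 1193–1197.

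[14] Moser, J., and Veselov, A. P. Discrete versions of some classical integrable systems and factorization of matrix polynomials. *Communications in Mathematical Physics*, **139** (1991), 217–243.
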